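\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposi}{Proposition}
\newtheorem{prop}{Property}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Leader-Following Consensus for Euler-Lagrange Systems with an Uncertain Sinusoidal Leader over Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Wang and Huang, by which an adaptive distributed control law makes a group of uncertain Euler-Lagrange systems track a sinusoidal leader with unknown frequencies. As in their work, the network is static, is undirected among the followers and has a spanning tree rooted at the leader, and the leader has a skew-symmetric system matrix and a known output matrix. The control law is unchanged, and all positive gains and all initial conditions are allowed. We first note that a square integrable function with a bounded second derivative tends to zero together with its first derivative. We then apply this fact once, to the tracking error itself. No convergence property of the observer or of the sliding variable is needed, and neither Barbalat's lemma nor an invariance principle is invoked. The same fact shows that the frequency of every tone with nonzero amplitude is identified, even if the leader's state is not persistently exciting.
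\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of robot manipulators and other mechanical agents are commonly modeled as multiple Euler-Lagrange (EL) systems. In the leader-following consensus problem, every agent must track the position and the velocity of a leader, although only some agents receive the leader's signal. A standard design gives each agent a distributed observer of the leader \cite{SuHuang,Book} and feeds the estimate to the adaptive controller of Slotine and Li \cite{SlotineLi}.

The designs of this type differ in how much must be known about the leader. Reference \cite{Cai14} assumed that every follower knows the leader's system matrix, and reference \cite{Cai16} required this only of the children of the leader. Reference \cite{Wu} constructed a reference generator for a leader whose unknown parameters lie in a known compact set. In \cite{WH}, Wang and Huang solved the problem for EL followers and a sinusoidal leader whose frequencies are arbitrary and known to no follower, over a static connected network that is undirected among the followers. Their Theorem~1 is the subject of this paper. Another control law for EL systems with an unknown leader was given in \cite{LuLiu}.

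The observer of \cite{WH} has since been studied further. Reference \cite{WHexp} proved exponential convergence under persistent excitation, and reference \cite{WHdag} treated acyclic directed graphs. More recently, reference \cite{WZC} treated general directed graphs, for initial data in given compact sets and a sufficiently large gain. These works strengthen the conclusion or enlarge the class of graphs. We know of no work that shortens the proof of the original theorem.

That proof follows the certainty equivalence principle. It shows that the observer error tends to zero, then that the derivative of this error does, and then that the sliding variable does. Each step is a separate application of Barbalat's lemma, and the limits are finally transferred to the tracking error through a stable filter.

In this paper, we show that none of these intermediate limits is needed. The two Lyapunov functions of \cite{WH} already imply that the closed-loop state is bounded and that the tracking error is square integrable. A bounded state has a bounded acceleration, and Taylor's formula then gives position and velocity tracking at once. The whole proof consists of Proposition~\ref{prop:rest}, Lemma~\ref{lem:obs} and the proof of Theorem~\ref{thm:main}. Apart from calculus, it uses only the basic existence theory of ordinary differential equations.

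The tools are not new, and our contribution is the shorter route. The control law and the Lyapunov function of the observer are those of \cite{WH}, and the Lyapunov function of each follower goes back to \cite{SlotineLi}. Passing square integrability through a first-order filter is the input-output argument of \cite{OrtegaSpong}, which has also been used for networks, for example in \cite{HWang}. Proposition~\ref{prop:rest} is a qualitative form of the inequalities of Landau-Kolmogorov type \cite{Gabushin} and a second-order relative of the lemma in \cite{Tao}. Its proof, by averaging over a short interval, is in the spirit of \cite{FarkasWegner}.

Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:observer} treats the observer, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:example} contains an example, and Section~\ref{sec:conclusion} concludes.

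\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product, and $\col(X_1,\dots,X_k)$ stacks its arguments vertically. We write $f\in L_2$ if $\|f\|^2$ has a finite integral over the time interval under consideration.

\section{Problem Formulation and Assumptions}\label{sec:problem}

As in \cite{WH}, the followers are
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i,\quad i=1,\dots,N,
\end{equation}
with positions $q_i\in\R^n$ and torques $\tau_i\in\R^n$. They have the usual three properties.

\begin{prop}\label{p1}
$M_i(q_i)=M_i^T(q_i)\ge c_iI_n$ for all $q_i$, with a constant $c_i>0$.
\end{prop}

\begin{prop}\label{p2}
There are a known matrix function $Y_i$ and an unknown constant vector $\Theta_i$ such that, for all $x,y\in\R^n$,
\[
M_i(q_i)x+C_i(q_i,\dot q_i)y+G_i(q_i)=Y_i(q_i,\dot q_i,x,y)\Theta_i .
\]
\end{prop}

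\begin{prop}\label{p3}
$x^T\big(\dot M_i(q_i)-2C_i(q_i,\dot q_i)\big)x=0$ for all $x,q_i,\dot q_i\in\R^n$.
\end{prop}

The regularity of the model is left tacit in \cite{WH}. We take $M_i$ to be continuously differentiable and $C_i$, $G_i$, $Y_i$ to be continuous.

The leader is
\begin{equation}\label{eq:leader}
\dot v=S(\omega)v,\qquad q_0=Cv,
\end{equation}
where $v\in\R^m$, the matrix $C\in\R^{n\times m}$ is known, and the constant vector $\omega=\col(\omega_{01},\dots,\omega_{0l})\in\R^l$ is unknown.

Communication is described by a fixed digraph $\bar{\mathcal G}$ on the nodes $0,1,\dots,N$, with node $0$ standing for the leader. We write $\bar{\mathcal N}_i$ for the set of neighbors of node $i$, and $\mathcal G$ for the subgraph induced by the followers. The graph terminology is recalled in the Appendix.

\begin{prob}\label{prob}
Find a dynamic control law, independent of $\omega$ and the $\Theta_i$, in which each follower uses only its own variables and those of its neighbors, with the following property. From every initial condition, the closed-loop solution exists and is bounded on $[0,\infty)$, and, for $i=1,\dots,N$,
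\begin{equation}\label{eq:goal}
\lim_{t\to\infty}(q_i-q_0)=0,\qquad \lim_{t\to\infty}(\dot q_i-\dot q_0)=0 .
\end{equation}
\end{prob}

We make two assumptions.

\begin{ass}\label{a1}
$\mathcal G$ is undirected, and node $0$ is the root of a spanning tree of $\bar{\mathcal G}$.
\end{ass}

\begin{ass}\label{a2}
$S(z)=\sum_{k=1}^l z_kA_k$ for all $z\in\R^l$, where $A_1,\dots,A_l$ are known skew-symmetric matrices.
\end{ass}

\begin{rem}\label{rem:normal}
Assumption~\ref{a1} is Assumption~1 of \cite{WH}. Assumption~2 of \cite{WH} asks that the eigenvalues of $S(\omega)$ be semi-simple with zero real part. The control law there is defined in coordinates in which $C$ is known and
\begin{equation}\label{eq:normal}
S(z)=\begin{bmatrix}0_{m_0\times m_0}&0\\0&\diag(z)\otimes a\end{bmatrix},\quad
a=\begin{bmatrix}0&1\\-1&0\end{bmatrix},
\end{equation}
and it is analyzed for $m_0=0$. For every $m_0\ge0$, the form \eqref{eq:normal} satisfies Assumption~\ref{a2}, with $A_k$ equal to $a$ on the $k$th of the $l$ diagonal $2\times2$ blocks and zero elsewhere. Thus our setting contains that of \cite{WH}.
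\end{rem}

\section{Estimates for the Adaptive Distributed Observer}\label{sec:observer}

For $x\in\R^m$, let $\phi(x)=\col(x^TA_1,\dots,x^TA_l)$. By this definition,
\begin{equation}\label{eq:phi}
z^T\phi(x)=x^TS(z),\qquad z\in\R^l .
\end{equation}
Put $\eta_0=v$ and $e_{vi}=\sum_{j\in\bar{\mathcal N}_i}(\eta_j-\eta_i)$. For $i=1,\dots,N$, the observer is
\begin{subequations}\label{eq:obs}
\begin{align}
\dot\eta_i&=S(\omega_i)\eta_i+\mu_1e_{vi},\label{eq:obsa}\\
\dot\omega_i&=\mu_2\phi(e_{vi})\eta_i,\label{eq:obsb}
\end{align}
\end{subequations}
where $\eta_i\in\R^m$, $\omega_i=\col(\omega_{i1},\dots,\omega_{il})\in\R^l$, and $\mu_1,\mu_2>0$ are arbitrary. In the case \eqref{eq:normal} with $m_0=0$, the $k$th row of $\phi(x)$ has the entries $-x_{2k},x_{2k-1}$ in columns $2k-1,2k$ and zeros elsewhere, so \eqref{eq:obs} is exactly the observer (8) of \cite{WH}.

The errors $\tilde\eta_i=\eta_i-v$ and $\tilde\omega_i=\omega_i-\omega$ satisfy
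\begin{equation}\label{eq:err}
\dot{\tilde\eta}_i=S(\omega)\tilde\eta_i+S(\tilde\omega_i)\eta_i+\mu_1e_{vi}.
\end{equation}

All the limits in this paper will come from the following fact.

\begin{proposi}\label{prop:rest}
Let $f:[0,\infty)\to\R^d$ be twice continuously differentiable. If $f\in L_2$ and $\ddot f$ is bounded, then $f(t)\to0$ and $\dot f(t)\to0$ as $t\to\infty$.
\end{proposi}

\begin{proof}
Let $\|\ddot f\|\le B$ and $t\ge\delta>0$. For $|r|\le\delta$, Taylor's formula gives
\[
\|f(t)+r\dot f(t)\|\le\|f(t+r)\|+\tfrac12Br^2 .
\]
Square this, use $(b+c)^2\le2b^2+2c^2$, and integrate over $r\in[-\delta,\delta]$. The cross term on the left is odd in $r$, so
\[
2\delta\|f(t)\|^2+\frac{2\delta^3}{3}\|\dot f(t)\|^2
\le2\int_{t-\delta}^{t+\delta}\|f\|^2+\frac{B^2\delta^5}{5}.
\]
Since $f\in L_2$, the integral tends to zero as $t\to\infty$. Hence $\limsup\|f\|^2\le B^2\delta^4$ and $\limsup\|\dot f\|^2\le B^2\delta^2$, for every $\delta>0$.
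\end{proof}

The next lemma is all that the theorem requires of the observer.

\begin{lem}\label{lem:obs}
Under Assumptions~\ref{a1} and~\ref{a2}, from every initial condition, the solution of \eqref{eq:leader} and \eqref{eq:obs} exists and is bounded on $[0,\infty)$, and $e_{vi},\tilde\eta_i\in L_2$ for $i=1,\dots,N$.
\end{lem}

\begin{proof}
Define $H=[h_{ij}]\in\R^{N\times N}$ by $(Hy)_i=\sum_{j\in\bar{\mathcal N}_i}(y_i-y_j)$, where $y_0=0$. Then
\begin{equation}\label{eq:H}
e_{vi}=-\sum_{j=1}^Nh_{ij}\tilde\eta_j .
\end{equation}
Since $\mathcal G$ is undirected, $H$ is symmetric, and $y^THy$ is the sum of $(y_i-y_j)^2$ over the unordered pairs of adjacent nodes of $\bar{\mathcal G}$. If this sum vanishes, then $y_i=y_0=0$ along the spanning tree. Hence $H$ is positive definite, and so is the quadratic form
\[
V_0=\frac12\sum_{i,j=1}^Nh_{ij}\tilde\eta_i^T\tilde\eta_j
+\frac1{2\mu_2}\sum_{i=1}^N\|\tilde\omega_i\|^2 .
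\]
Using \eqref{eq:H}, \eqref{eq:obsb} and \eqref{eq:phi}, and then \eqref{eq:err}, gives
\begin{align*}
\dot V_0&=\sum_{i=1}^Ne_{vi}^T\big(S(\tilde\omega_i)\eta_i-\dot{\tilde\eta}_i\big)\\
&=\sum_{i,j=1}^Nh_{ij}\tilde\eta_j^TS(\omega)\tilde\eta_i-\mu_1\sum_{i=1}^N\|e_{vi}\|^2 .
\end{align*}
As $S(\omega)$ is skew symmetric, $\|v\|$ is constant, and the double sum is zero because exchanging $i$ and $j$ changes its sign. Thus $V_0$ is nonincreasing, so the solution is bounded and exists on $[0,\infty)$. Integrating $\dot V_0$ gives $e_{vi}\in L_2$, and inverting \eqref{eq:H} gives $\tilde\eta_i\in L_2$.
\end{proof}

The remainder of this section is not used in the proof of Theorem~\ref{thm:main}. It shows that the convergence results for the observer in \cite[Lemmas~1 and~3(ii)]{WH} also follow from Proposition~\ref{prop:rest}.

\begin{lem}\label{lem:freq}
Under Assumptions~\ref{a1} and~\ref{a2}, the following hold for $i=1,\dots,N$.\\
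(i) $\tilde\eta_i$, $\dot\omega_i$ and $S(\tilde\omega_i)\eta_i$ tend to zero as $t\to\infty$.\\
(ii) Let $S$ have the form \eqref{eq:normal}, and fix $v(0)$ and $k\in\{1,\dots,l\}$. Then $\omega_{ik}\to\omega_{0k}$ for every initial condition of \eqref{eq:obs} if and only if $A_kv(0)\ne0$.
\end{lem}

\begin{proof}
Part (i). The function $\ddot{\tilde\eta}_i$ is a polynomial in the bounded state of \eqref{eq:leader} and \eqref{eq:obs}. By Lemma~\ref{lem:obs} and Proposition~\ref{prop:rest}, all the $\tilde\eta_i$ and $\dot{\tilde\eta}_i$ tend to zero. Then $e_{vi}\to0$ by \eqref{eq:H}, and the other two limits follow from \eqref{eq:obsb} and \eqref{eq:err}.

Part (ii). Since $\tilde\omega_i$ is bounded, Part (i) gives $S(\tilde\omega_i)v\to0$. Under \eqref{eq:normal}, the vectors $A_1v,\dots,A_lv$ are mutually orthogonal, and their norms are constant because each $2$-dimensional block of $v$ rotates. Hence
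\begin{equation}\label{eq:tones}
\|S(\tilde\omega_i)v\|^2=\sum_{p=1}^l(\omega_{ip}-\omega_{0p})^2\|A_pv(0)\|^2 ,
\end{equation}
which proves sufficiency. If $A_kv(0)=0$, then $A_kv\equiv0$. In that case $\eta_j\equiv v$, $\omega_j\equiv\omega^*$, $j=1,\dots,N$, solves \eqref{eq:obs} for any $\omega^*$ that differs from $\omega$ only in the $k$th component, which proves necessity.
\end{proof}

\begin{rem}
Lemma~3 of \cite{WH} assumes that the frequencies are distinct and all the amplitudes are nonzero, in order to show that $v$ is persistently exciting. Identity \eqref{eq:tones} treats each tone separately and allows the frequencies to coincide. It expresses the excitation of the regressor $\phi(v)$ rather than that of $v$. The excitation of the related regressor $\phi(\eta_i)$ was used in \cite[Lemma~7]{WZC}, for distinct frequencies.
\end{rem}

\section{Leader-following Consensus of the EL Systems}\label{sec:main}

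For $i=1,\dots,N$, let
\begin{subequations}\label{eq:ref}
\begin{align}
\dot q_{ri}&=CS(\omega_i)\eta_i-\alpha(q_i-C\eta_i),\label{eq:refa}\\
s_i&=\dot q_i-\dot q_{ri}.
\end{align}
\end{subequations}
The control law (33) of \cite{WH} consists of the observer \eqref{eq:obs} and
\begin{subequations}\label{eq:law}
\begin{align}
\tau_i&=-K_is_i+Y_i\hat\Theta_i,\label{eq:lawa}\\
\dot{\hat\Theta}_i&=-\Lambda_i^{-1}Y_i^Ts_i,\label{eq:lawb}
\end{align}
\end{subequations}
where $Y_i=Y_i(q_i,\dot q_i,\ddot q_{ri},\dot q_{ri})$. Here $\ddot q_{ri}$ is the derivative of \eqref{eq:refa} along \eqref{eq:obs}, which is a polynomial in $\dot q_i$, $\eta_i$, $\omega_i$ and $e_{vi}$. Thus the law uses only the information allowed in Problem~\ref{prob}. Moreover, the closed-loop system has the form $\dot\xi=F(\xi)$ with $F$ continuous, where $\xi$ collects $v$ and all the $q_i,\dot q_i,\hat\Theta_i,\eta_i,\omega_i$.

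\begin{thm}[Wang and Huang \cite{WH}]\label{thm:main}
Let the followers \eqref{eq:EL} and the leader \eqref{eq:leader} be as in Section~\ref{sec:problem}, and let Assumptions~\ref{a1} and~\ref{a2} hold. Then, for all $\alpha,\mu_1,\mu_2>0$, all positive definite $K_i$ and all symmetric positive definite $\Lambda_i$, the control law \eqref{eq:obs}, \eqref{eq:law} solves Problem~\ref{prob}.
\end{thm}

\begin{proof}
Take any maximal solution $\xi$, defined on $[0,t^*)$. Equations \eqref{eq:leader} and \eqref{eq:obs} do not involve the other variables, so Lemma~\ref{lem:obs} applies to them.

Let $\tilde\Theta_i=\hat\Theta_i-\Theta_i$. Subtracting $M_i\ddot q_{ri}+C_i\dot q_{ri}+G_i=Y_i\Theta_i$ from \eqref{eq:EL} and using \eqref{eq:lawa} gives
\[
M_i\dot s_i=-C_is_i-K_is_i+Y_i\tilde\Theta_i .
\]
By Property~\ref{p3} and \eqref{eq:lawb}, the function $V_i=\frac12\big(s_i^TM_is_i+\tilde\Theta_i^T\Lambda_i\tilde\Theta_i\big)$ therefore satisfies
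\begin{align*}
\dot V_i&=s_i^T\big(\tfrac12\dot M_i-C_i-K_i\big)s_i
+\tilde\Theta_i^T\big(Y_i^Ts_i+\Lambda_i\dot{\hat\Theta}_i\big)\\
&=-s_i^TK_is_i .
\end{align*}
With Property~\ref{p1}, this shows that $s_i$ and $\hat\Theta_i$ are bounded and that $s_i\in L_2$.

Next, let $e_i=q_i-C\eta_i$. By \eqref{eq:obsa} and \eqref{eq:ref},
\[
\dot e_i+\alpha e_i=s_i-\mu_1Ce_{vi}.
\]
Taking squared norms and dropping $\|\dot e_i\|^2$ gives
\begin{equation}\label{eq:filter}
\alpha\frac{d}{dt}\|e_i\|^2+\alpha^2\|e_i\|^2\le\|s_i-\mu_1Ce_{vi}\|^2 .
\end{equation}
The right-hand side has a finite integral over $[0,t^*)$, so $e_i$ is bounded and $e_i\in L_2$.

It follows that $q_i=e_i+C\eta_i$ and $\dot q_i=s_i+\dot q_{ri}$ are bounded. Thus the whole state $\xi$ is bounded, which implies that $t^*=\infty$ and that $\dot\xi=F(\xi)$ is bounded. Consequently,
\[
q_i-q_0=e_i+C\tilde\eta_i\in L_2,
\]
and its second derivative $\ddot q_i-CS(\omega)\dot v$ is continuous and bounded. Proposition~\ref{prop:rest} with $f=q_i-q_0$ gives \eqref{eq:goal}.
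\end{proof}

\begin{rem}
Table~\ref{tab} compares this proof with that of \cite{WH}, counting the auxiliary results on which each depends. The main saving concerns the velocity. Since $\omega_i$ need not converge to $\omega$, the original argument has to prove $S(\tilde\omega_i)\eta_i\to0$, and it does so by differentiating the observer equation a second time. Here that term cancels in $\dot V_0$ and never has to be estimated.
\end{rem}

\begin{table}[t]
\caption{Steps needed for Theorem~\ref{thm:main}}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
 & Reference \cite{WH} & This paper\\
\hline
Lyapunov computations & 2 & 2\\
Uses of a convergence lemma & 3 (cited) & 1 (proved)\\
First-order filter arguments & 2 & 1\\
Identity relating $S$ and $\phi$ & a proposition & a definition\\
Intermediate limits & $\tilde\eta_i,\ \dot{\tilde\eta}_i,\ S(\tilde\omega_i)\eta_i,$ & none\\
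 & $s_i,\ e_i,\ \dot e_i$ & \\
\hline
\end{tabular}
\end{table}

\section{An Example}\label{sec:example}

Take any followers of the form \eqref{eq:EL} with $n=2$, such as the two-link arms of \cite[Section~V]{WH}, and any graph satisfying Assumption~\ref{a1}. Let $S$ have the form \eqref{eq:normal} with $m_0=l=2$, and let
\[
C=\begin{bmatrix}1&0&1&0&0&0\\0&1&0&0&1&0\end{bmatrix}.
\]
Each joint is then asked to follow a sinusoid whose offset, amplitude, phase and frequency are unknown, and Theorem~\ref{thm:main} gives \eqref{eq:goal}.

Suppose that the two frequencies happen to have the same value $\sigma>0$, and that
\[
v=\col(b_1,\,b_2,\,\rho\cos\sigma t,\,-\rho\sin\sigma t,\,\rho\sin\sigma t,\,\rho\cos\sigma t)
\]
with $\rho>0$. Then $q_0$ runs around the circle with center $(b_1,b_2)$ and radius $\rho$. The third and sixth components of $v$ coincide, so $\int vv^T\,dt$ is singular over every interval, and $v$ is not persistently exciting. Lemma~3 of \cite{WH} therefore does not apply. However, $\|A_1v(0)\|=\|A_2v(0)\|=\rho$, and Lemma~\ref{lem:freq} shows that $\omega_i\to\col(\sigma,\sigma)$ for every follower.

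\section{Conclusion}\label{sec:conclusion}

In this paper, we have reproved the consensus theorem of Wang and Huang for the same control law, the same static networks with undirected links among the followers, and a class of skew-symmetric leaders containing theirs. The observer enters the proof only through the boundedness of its state and the square integrability of its error. A single use of Taylor's formula then yields both position and velocity tracking. The symmetry and constancy of $H$ are used in Lemma~\ref{lem:obs}, so the argument does not cover general directed or switching networks.

\section{Appendix}

We recall the standard notions used above. Node $j$ is a neighbor of node $i$ if $(j,i)$ is an edge, meaning that agent $i$ receives information from agent $j$. There are no loops, and no edge enters node $0$. Two nodes are adjacent if one is a neighbor of the other. A digraph is undirected if the reverse of every edge is an edge. Node $0$ is the root of a spanning tree if every other node can be reached from it along a directed path.

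The only facts about differential equations that we use are the following \cite[Chapter~II]{Hartman}. If $F:\R^d\to\R^d$ is continuous, then $\dot\xi=F(\xi)$ has, for every initial condition, a maximal solution on some interval $[0,t^*)$, and $t^*=\infty$ whenever this solution is bounded. The solution is unique if $F$ is locally Lipschitz, as it is for the polynomial system \eqref{eq:leader}, \eqref{eq:obs}. Uniqueness for the whole closed-loop system is not needed, since the proof of Theorem~\ref{thm:main} applies to every maximal solution.

\end{document}
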